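# Influence Maximization with Strictly Subadditive Threshold Functions on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence maximization asks for $k$ seed nodes whose cascade is largest in expectation. In the general threshold model, greedy selection achieves ratio $1-1/e$ when all threshold functions are submodular, while arbitrarily small violations of submodularity can make the problem inapproximable. We show that robust tractability is governed by strict subadditivity. Suppose every threshold function $f$ is submodular or satisfies $f(X\cup W)\le f(X)+f(W)-\gamma$ for disjoint nonempty $X,W$, where $\gamma>0$. Then greedy achieves ratio $\gamma(1-e^{-1/\gamma})$, up to sampling error, on every directed network. Cycles, degrees and the number of non-submodular nodes are unrestricted. The proof rests on a local-to-global inequality that contains the Mossel–Roch theorem as a special case.

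Two classifications follow. First, in networks that may also contain submodular nodes, all sufficiently small perturbations of a fixed nonzero threshold function admit a constant ratio if the function is strictly subadditive; otherwise the problem is NP-hard to approximate within $n^{-\tau}$ for some $\tau>0$. Second, take the independent cascade model with edge probabilities at least $p\in(0,1)$, and let every threshold function be monotonically perturbed downward by a relative error of at most $\varepsilon$. Greedy keeps a constant ratio for every $\varepsilon<p/2$, and this ratio is $1-1/e-O(\sqrt{\varepsilon/p})$. For $\varepsilon>p/2$, a theorem of Schoenebeck and Tao gives polynomial inapproximability. Non-submodular functions that are subadditive but not strictly so are not classified in general.

## 1 Introduction

In the influence maximization problem of Kempe, Kleinberg and Tardos [1], we choose $k$ nodes of a social network so as to start the largest expected cascade. In their general threshold model, each node has a threshold function that describes its response to its active neighbors. Mossel and Roch [2] proved that if all these functions are submodular, then so is the influence spread. Greedy selection then achieves ratio $1-1/e$ [3].

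Measured adoption curves are not exactly submodular [4], so it matters whether this guarantee survives small errors. Li, Chen, Sun and Zhang [5] posed this question through *$\varepsilon$-almost submodular* functions, which lie within a factor $1-\varepsilon$ of a submodular function. With $\ell$ such nodes they obtained ratio $(1-\varepsilon)^\ell(1-1/e)$. With polynomially many they proved polynomial inapproximability. Yet their algorithms did well in experiments with thousands of such nodes.

Schoenebeck and Tao [6] proved a similar hardness result for every fixed *2-quasi-submodular* function, where the second active neighbor has more effect than the first and returns diminish afterwards. These results suggest that errors accumulate along a cascade, so that no fixed departure from submodularity can be tolerated at all nodes.

We show that a large class of departures can be tolerated at all nodes. Both hardness proofs use a violation of *subadditivity*: two groups of neighbors achieve more together than the sum of what they achieve separately. When every two groups achieve strictly less than this sum, the total loss is bounded by a constant, however large the network is.

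We introduce a local parameter $\lambda\in(0,1]$ (Definition 4). Submodular functions have $\lambda=1$, and a function that is subadditive with slack $\gamma>0$ has $\lambda=\gamma$. Our main result (Theorem 4) is that if all nodes satisfy the local condition with parameter $\lambda$, then the influence spread $\sigma$ satisfies

$$\sigma(O)\ \le\ \frac{\sigma(A)}{\lambda}+\sum_{o\in O}\bigl(\sigma(A\cup\{o\})-\sigma(A)\bigr)\qquad\text{for all seed sets }A,O. \tag{1}$$

For $\lambda=1$ this is the Mossel–Roch theorem. In general it gives greedy the ratio

$$\alpha(\lambda)=\lambda\,(1-e^{-1/\lambda})\ \ge\ (1-1/e)\,\lambda .$$

The consequences below hold on all directed networks, with or without cycles.

- **Strictly subadditive functions** (Theorem 8). If each node is submodular or subadditive with slack $\gamma>0$, greedy achieves $\alpha(\gamma)$. With polynomially many value queries, no algorithm beats $2\gamma+o(1)$ (Theorem 3).
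- **A stability dichotomy** (Theorem 9). Fix a nonzero threshold function $g$, and consider networks of submodular nodes and small perturbations of $g$. They admit a constant ratio if $g$ is strictly subadditive, and are otherwise NP-hard to approximate within a polynomial factor. If $g$ is strictly subadditive and submodular, the ratio tends to $1-1/e$ as the perturbation vanishes.
- **A sharp threshold for independent cascade** (Theorem 10). Let all edge probabilities be at least $p$, and let every node be perturbed by $\varepsilon<p/2$. Greedy achieves $\alpha\bigl(\frac{1-\rho}{1+\rho}\bigr)$, where $\rho=\sqrt{2\varepsilon/p}$. For $\varepsilon>p/2$ the hardness theorem of [6] applies.

For example, at $\varepsilon=p/200$ the ratio is at least $0.577$ for any number of perturbed nodes, whereas the guarantee of [5] decays exponentially in that number. The linear threshold model behaves differently: its functions are additive, so they have no slack.

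**Related Work.** Mossel and Roch [2] introduced the *antisense coupling*, in which two cascades read the same threshold from opposite ends, together with a deferred-decision view of thresholds. We use both ideas. Our proof adds an induction in which one cascade determines the order of exploration of the other. Chen et al. [7] and Chen [8] proved local-to-global theorems for higher-order properties that are stronger than submodularity.

For non-submodular diffusion, the closest works are [5] and [6]. Our hardness proof reuses the amplification tree of [5], and the hardness half of Theorem 10 is an application of [6]. The sandwich method of Lu, Chen and Lakshmanan [9] gives ratios that depend on the instance. He and Kempe [10] study uncertainty in the parameters of submodular models, where each candidate model remains submodular.

General results on nearly submodular objectives do not give our guarantees. Horel and Singer [11] assume that the objective itself is close to submodular, while we only control individual nodes. The submodularity ratio of Das and Kempe [12] can be zero in our setting, because a pair of seeds can have positive marginal value when each alone has none.

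## 2 Preliminaries

A *threshold function* on a finite set $N$ is a monotone function $f:2^N\to[0,1]$ with $f(\emptyset)=0$. We write $f(T\mid X)=f(X\cup T)-f(X)$. The function is *submodular* if $f(T\mid X)$ is nonincreasing in $X$.

**Definition 1** (General Threshold Model [1]). *In a directed graph $G=(V,E)$ with $n$ nodes, each node $v$ has a threshold function $f_v$ on its in-neighbors and an independent threshold $\theta_v$, uniform on $[0,1]$. Starting from a seed set $S$, a node $v$ becomes active once $\theta_v\le f_v(\text{active in-neighbors of }v)$. The influence spread $\sigma(S)$ is the expected final number of active nodes.*

We extend each function attached to $v$ to subsets of $V$ by intersecting its arguments with the in-neighborhood of $v$. Algorithms access the $f_v$ by value queries. We write $\mathrm{OPT}=\max_{|S|\le k}\sigma(S)$, where $1\le k\le n$.

**Definition 2** (Subadditivity Gap). *The gap $\gamma(f)$ is the minimum of $f(X)+f(W)-f(X\cup W)$ over disjoint nonempty $X,W\subseteq N$, and is $1$ if $|N|\le1$. We call $f$ strictly subadditive if $\gamma(f)>0$.*

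**Definition 3** ($\varepsilon$-Perturbation). *A threshold function $f$ is an $\varepsilon$-perturbation of $g$ if $(1-\varepsilon)g(S)\le f(S)\le g(S)$ for all $S$.*

The $\varepsilon$-almost submodular threshold functions of [5] are the $\varepsilon$-perturbations of submodular functions.

The next definition is our local condition. Think of $J(X,W)$ as the part of the influence of $W$ that $X$ makes redundant.

**Definition 4** ($\lambda$-Overlapping). *Let $\lambda\in(0,1]$. A threshold function $f$ is $\lambda$-overlapping if there is a real function $J$ on ordered pairs of disjoint subsets of $N$ such that, with*

$$\varphi(X,W)=f(X)-\lambda J(X,W),\qquad \psi(X,W)=f(W)-J(X,W),$$

*the following conditions hold.*

- **(O1)** *$J(X,\emptyset)=J(\emptyset,W)=0$.*
- **(O2)** *$J(X,W')-J(X,W)\le J(X',W')-J(X',W)$ whenever $X\subseteq X'$, $W\subseteq W'$ and $X'\cap W'=\emptyset$.*
- **(O3)** *$0\le\psi(X,W\cup T)-\psi(X,W)\le\varphi(X\cup T,W)-\varphi(X,W)$ for pairwise disjoint $X,W,T$.*

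By (O1) and (O2), $J$ is nondecreasing in each argument. Hence

$$\varphi(X\cup T,W)-\varphi(X,W)\le f(T\mid X), \tag{2}$$

and a $\lambda$-overlapping function is $\lambda'$-overlapping for all $0<\lambda'\le\lambda$. By (O3), $\varphi$ is nondecreasing in its first argument and $\psi$ in its second. A submodular function is $1$-overlapping with $J(X,W)=f(W)-f(W\mid X)$; both increments in (O3) then equal $f(T\mid X\cup W)$. The function $J$ is used only in the analysis.

We describe cascades as closures. Let $B$ and $U$ be disjoint sets of nodes. A *rule* for $u\in U$ is a condition on $\theta_u$ and a set $C$ that remains true when $C$ grows. The *closure of $B$ in $U$* is obtained by starting from $C=B$ and repeatedly adding a node of $U$ whose rule holds. The result does not depend on the order of additions. It is also unchanged if we start from any set between $B$ and the closure.

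We ignore events of probability zero and use the following standard fact.

**(F)** *Suppose the thresholds in $U$ are independent, and condition on the closure being $D$. Then the thresholds in $U\setminus D$ are still independent, and each is conditioned only on the failure of its own rule at $C=D$.*

Indeed, the conditioning event is the intersection of these failures with the event that the closure of $B$ in $U\cap D$ equals $D$. The latter event involves only thresholds in $D$.

## 3 Inapproximability without Strict Subadditivity

We begin with the limits of what can be achieved. Any fixed violation of subadditivity causes hardness.

**Theorem 1.** *Fix a threshold function $f$ with $\gamma(f)<0$. There is $\tau>0$ such that influence maximization is NP-hard to approximate within ratio $n^{-\tau}$ on networks in which every node has either the function $f$ or a submodular function.*

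We use $f$ to simulate the basic gadget of Li et al. [5], and then amplify with their binary tree. The gadget is given here and the reduction in Appendix A. A *relay* is a node whose function equals $1$ on every nonempty set; this function is submodular.

**Lemma 2.** *For $f$ as above, there are constants $\eta\in(0,1]$ and $\zeta>0$ with the following property. For every integer $M\ge1$ there is a gate of size $O(M)$, built from $f$ and submodular functions, with two inputs and one output. If the gate contains no seed, its output is active with probability $0$ when no input is active, at most $(1-\eta)/2$ when exactly one is, and at least $1-e^{-\zeta M}$ when both are.*

*Proof.* Choose disjoint nonempty $X,W$ and a rational $c$ with $f(X)+f(W)<c<f(X\cup W)$. Create $2M$ nodes with function $f$, each with private in-neighbors. For $M$ of them, the in-neighbors in $X$ relay the first input and those in $W$ relay the second. For the other $M$, the inputs are exchanged. All remaining in-neighbors have no incoming edges.

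The output has these $2M$ nodes as in-neighbors, with the submodular function $\min\{1,|S|/(2Mc)\}$. With one active input, the expected number of its active in-neighbors is $M(f(X)+f(W))$. So we may take $\eta=1-(f(X)+f(W))/c$. With two active inputs, Hoeffding's inequality [13] shows that fewer than $2Mc$ are active with probability at most $e^{-\zeta M}$, where $\zeta=4(f(X\cup W)-c)^2$. $\square$

When the gap is positive and degrees are unbounded, the ratio must still depend on the gap. The proof of the next theorem is in Appendix B.

**Theorem 3.** *Fix $\gamma\in(0,1)$. On networks in which every threshold function has gap at least $\gamma$, no randomized algorithm making polynomially many value queries has worst-case expected ratio better than $2\gamma+o(1)$.*

## 4 Approximation Algorithms

We first prove (1) and analyze greedy. We then verify the local condition for strictly subadditive functions and for perturbations of the independent cascade model.

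### 4.1 Approximation Algorithm for $\lambda$-Overlapping Functions

**Theorem 4.** *In any directed network in which every threshold function is $\lambda$-overlapping, inequality (1) holds for all $A,O\subseteq V$.*

For $\lambda=1$ and $O\supseteq A$, inequality (1) is a standard characterization of submodularity [3]. In general, it is enough for the usual greedy algorithm [1].

---

**Algorithm 1** Greedy

**Input:** $G$, $\{f_v\}$, $k$, accuracy $\delta\in(0,1)$  
**Output:** a seed set of size $k$

1. $S\leftarrow\emptyset$
2. **repeat** $k$ times:
3. &emsp;for each $v\notin S$, estimate $\sigma(S\cup\{v\})$ from $\Theta(n^2k^2\delta^{-2}\log n)$ simulations
4. &emsp;add to $S$ a node with the largest estimate
5. **return** $S$

---

We say that Greedy *achieves ratio* $\beta$ if, for every $\delta$, its output has spread at least $(\beta-\delta)\mathrm{OPT}$ with probability at least $1-1/n$.

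**Theorem 5.** *If every threshold function is $\lambda$-overlapping, Greedy achieves ratio $\alpha(\lambda)=\lambda(1-e^{-1/\lambda})$.*

*Proof.* By Hoeffding's inequality, all estimates are within $\delta/(2k)$ of their true values with probability at least $1-1/n$. Let $S_i$ be the set after $i$ steps, and put $\Delta_i=\mathrm{OPT}-\delta-\sigma(S_i)/\lambda$. Applying (1) to $S_i$ and an optimal set gives $\sigma(S_{i+1})-\sigma(S_i)\ge\Delta_i/k$. Thus $\Delta_{i+1}\le(1-\frac1{\lambda k})\Delta_i$.

The sequence $\Delta_i$ is nonincreasing. Either $\Delta_k\le0$, or all its terms are positive and $\Delta_k\le e^{-1/\lambda}\Delta_0$. In both cases $\sigma(S_k)\ge\alpha(\lambda)(\mathrm{OPT}-\delta)$. The claim follows because $\mathrm{OPT}\ge1$. $\square$

We turn to Theorem 4. We run two cascades on the same thresholds. The first, from $A$, reads each threshold from below. The second, from $O$, reads it from above. Whenever the second cascade uses activation probability that overlaps with the first, the first gives up at least a $\lambda$ fraction of that amount. We want the resulting loss of the first cascade to pay for the gain of the second.

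The difficulty is that a shrinking first cascade could release many blocked branches of the second at once. We avoid this by choosing the order of exploration. At a node touched by the first cascade, the second waits until it has finished everywhere else. Only one new branch is then in play, and (O3) compares it with the branch that the first cascade loses.

To make this precise, fix functions $J_u,\varphi_u,\psi_u$ for each node $u$. Fix also nonnegative node weights, and let $w(C)$ be the total weight of a set $C$. A *state* consists of

- a partition $V=P\sqcup W\sqcup S\sqcup U$;
- for each $u\in U$, a set $P_u\subseteq P$ and a number $r_u>0$.

The thresholds $\theta_u$, $u\in U$, are independent and uniform on $[0,r_u]$. Informally, $P$ is the current first cascade, and $P_u$ is the part whose effect on $u$ has been tested. The second cascade has processed $W$ and has yet to process $S$. The nodes of $U$ are undecided.

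A state defines four random sets.

| Set | Closure of | in | Rule for $u$ at the set $C$ |
|---|---|---|---|
| $X$ | $P$ | $U$ | $\theta_u\le\varphi_u(C,W)-\varphi_u(P_u,W)$ |
| $Y$ | $W\cup S$ | $U\setminus X$ | $r_u-\theta_u\le\psi_u(X,C)-\psi_u(X,W)$ |
| $Z$ | $W\cup S$ | $U$ | $r_u-\theta_u\le\psi_u(P_u,C)-\psi_u(P_u,W)$ |
| $X^*$ | $P$ | $U\setminus Z$ | $\theta_u\le\varphi_u(C,Z)-\varphi_u(P_u,Z)$ |

Thus $(X,Y)$ is the outcome when the first cascade has priority, and $(Z,X^*)$ is the outcome when the second does.

**Lemma 6.** *In every state,*

$$\mathbb E\bigl[\lambda w(Z)+w(X^*)\bigr]\le\mathbb E\bigl[\lambda w(Y)+w(X)\bigr].$$

*Proof.* We use lexicographic induction on the pair $\bigl(|U|,\ |\{u\in U:P_u\ne P\}|\bigr)$. If $P_u=P$ for all $u\in U$, then $X=X^*=P$ and $Y=Z$, so the claim holds.

Otherwise choose $v\in U$ with $P_v\ne P$. For $D$ disjoint from $P$, put

$$c(D)=\varphi_v(P,D)-\varphi_v(P_v,D)\ge0,\qquad c=c(W).$$

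*Step 1: postpone $v$.* Define $Z_1$ in the same way as $Z$, except that the rule for $v$ is

$$\theta_v>c\quad\text{and}\quad r_v-\theta_v\le\psi_v(P,C)-\psi_v(P,W).$$

Define $X_1$ in the same way as $X^*$, with $Z_1$ in place of $Z$, except that the rule for $v$ is

$$\theta_v\le c+\varphi_v(C,Z_1)-\varphi_v(P,Z_1).$$

Reveal whether $\theta_v\le c$.

- If $\theta_v\le c$, move $v$ from $U$ to $P$, leaving the other sets $P_u$ unchanged.
- If $\theta_v>c$, replace $P_v$ by $P$, and subtract $c$ from both $r_v$ and $\theta_v$.

In either case we obtain a state that is smaller in the induction order. Its four sets, in the order of the table, are $X,Y,Z_1,X_1$. Applying the induction hypothesis and averaging over the two cases gives

$$\mathbb E\bigl[\lambda w(Z_1)+w(X_1)\bigr]\le\mathbb E\bigl[\lambda w(Y)+w(X)\bigr].$$

It therefore suffices to prove, conditionally on each possible value $Z_1=D$, that

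$$\mathbb E\bigl[\lambda w(Z)+w(X^*)\bigr]\le\mathbb E\bigl[\lambda w(D)+w(X_1)\bigr]. \tag{3}$$

All remaining expectations are conditional on $Z_1=D$, and $r_v,\theta_v,P_v$ have their original meanings.

*Step 2: return to $v$.* By (O2), the rule for $v$ in $Z_1$ implies its rule in $Z$. Hence $D\subseteq Z$. If $v\in D$, then $Z=D$ and $X^*=X_1$, and (3) is an equality.

Suppose $v\notin D$, and let $U'=U\setminus(D\cup\{v\})$. By (F), the thresholds in $U'\cup\{v\}$ are independent. For $u\in U'$, the threshold $\theta_u$ is uniform on $[0,r'_u]$, and $\theta_v$ is uniform on $[0,s]$, where

$$r'_u=r_u-\psi_u(P_u,D)+\psi_u(P_u,W),$$

$$s=\max\bigl\{\min(c,r_v),\ r_v-\psi_v(P,D)+\psi_v(P,W)\bigr\}.$$

Put

$$s'=\max\bigl\{0,\ r_v-\psi_v(P_v,D)+\psi_v(P_v,W)\bigr\}.$$

Then $s'\le s$ by (O2). The rule for $v$ in $Z$ holds at $D$ exactly when $\theta_v>s'$.

Define three sets from the thresholds in $U'$ alone.

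- $Q$ is the closure of $P$ in $U'$ under the rules $\theta_u\le\varphi_u(C,D)-\varphi_u(P_u,D)$.
- $Q^+$ is the closure of $P\cup\{v\}$ in $U'$ under the same rules.
- $Y^+$ is the closure of $D\cup\{v\}$ in $U'\setminus Q$ under the rules $r'_u-\theta_u\le\psi_u(Q,C)-\psi_u(Q,D)$.

Let $b=\varphi_v(Q,D)-\varphi_v(P,D)\ge0$. Then $X_1=Q^+$ if $\theta_v\le c+b$, and $X_1=Q$ otherwise. So the right side of (3) equals

$$\lambda w(D)+\mathbb E\,w(Q)+\frac1s\,\mathbb E\bigl[\min(s,c+b)\,w(Q^+\setminus Q)\bigr]. \tag{4}$$

For the left side of (3), there are two cases.

- If $\theta_v<s'$, then $Z=D$. Moreover, $X^*=Q^+$ if $\theta_v\le c(D)+b$, and $X^*=Q$ otherwise.
- If $\theta_v>s'$, then $v\in Z$. Consider the state with partition $P\sqcup D\sqcup\{v\}\sqcup U'$, sets $P_u$ and numbers $r'_u$. Its four sets are $Q,Y^+,Z,X^*$. Since $|U'|<|U|$, the induction hypothesis bounds the expectation of $\lambda w(Z)+w(X^*)$ in this case by $\mathbb E[\lambda w(Y^+)+w(Q)]$.

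Hence the left side of (3) is at most

$$\lambda w(D)+\mathbb E\,w(Q)+\frac1s\,\mathbb E\bigl[\min(s',c(D)+b)\,w(Q^+\setminus Q)\bigr]+\frac{\lambda(s-s')}{s}\,\mathbb E\,w(Y^+\setminus D). \tag{5}$$

*Step 3: compare the gain with the loss.* Expression (5) is at most (4) once we prove

$$\min(s,c+b)-\min(s',c(D)+b)\ \ge\ \lambda(s-s'), \tag{6}$$

$$\mathbb E\,w(Y^+\setminus D)\ \le\ \mathbb E\,w(Q^+\setminus Q). \tag{7}$$

If $s\le c$, the left side of (6) is at least $s-s'$. If $s>c$, then $s$ equals the second term in its definition. Therefore

$$s-s'\le\bigl[J_v(P,D)-J_v(P,W)\bigr]-\bigl[J_v(P_v,D)-J_v(P_v,W)\bigr]=\frac{c-c(D)}{\lambda}.$$

Both arguments of the minimum then decrease by at least $\lambda(s-s')$, which proves (6).

For (7), condition on $Q$. By (F), the thresholds in $U'\setminus Q$ are independent, with $\theta_u$ uniform on $[a_u,r'_u]$, where $a_u=\varphi_u(Q,D)-\varphi_u(P_u,D)$. Both $Y^+\setminus D$ and $Q^+\setminus Q$ are closures of $\{v\}$ in $U'\setminus Q$. Their rules at a set $T$ are, respectively,

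$$r'_u-\theta_u\le\psi_u(Q,D\cup T)-\psi_u(Q,D),$$

$$\theta_u-a_u\le\varphi_u(Q\cup T,D)-\varphi_u(Q,D).$$

The two vectors of left sides have the same distribution. By (O3), each right side in the first family is at most the corresponding right side in the second. This proves (7) and the lemma. $\square$

*Proof of Theorem 4.* We first move the seeds to nodes without in-neighbors. For each $v\in V$, add a relay $\hat v$ with in-neighbor $v$, and let the former out-neighbors of $v$ read $\hat v$ in place of $v$. For each $a\in A$, add a new source $a^\circ$ pointing to $\hat a$. For each $o\in O$, add a new source $o^\bullet$ pointing to $\hat o$.

Give weight $1$ to the nodes $\hat v$ and weight $0$ to all others. All functions are still $\lambda$-overlapping. Seeding a set of sources activates an expected weight equal to the spread of the corresponding original seed set.

Apply Lemma 6 with

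$$P=\{a^\circ:a\in A\},\qquad W=\emptyset,\qquad S=\{o^\bullet:o\in O\},$$

and with $P_u=\emptyset$ and $r_u=1$ for every other node $u$. By (O1), $X$ is the ordinary cascade from $P$. Likewise, $Z$ is the ordinary cascade from $S$ with thresholds $1-\theta_u$. Dropping the nonnegative term $w(X^*)$ gives

$$\sigma(O)\le\sigma(A)/\lambda+\mathbb E\,w(Y). \tag{8}$$

Write $O=\{o_1,\dots,o_m\}$. Let $Y_i$ be the closure of $\{o_1^\bullet,\dots,o_i^\bullet\}$ in $U\setminus X$ under the rules $1-\theta_u\le\psi_u(X,C)$. Then $Y_0=\emptyset$ and $Y_m=Y$. Let $X^{(i)}$ be the ordinary cascade from $P\cup\{o_i^\bullet\}$ with thresholds $\theta_u$.

Condition on $X$, and then on $Y_{i-1}=D$. By two applications of (F), the thresholds in $U\setminus(X\cup D)$ are independent and uniform on the intervals $[f_u(X),\,1-\psi_u(X,D)]$. Reflecting each interval shows that $Y_i\setminus D$ has the same distribution as the closure of $\{o_i^\bullet\}$ in $U\setminus(X\cup D)$ under the rules

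$$\theta_u-f_u(X)\le\psi_u(X,D\cup T)-\psi_u(X,D).$$

By (O3) and (2), the right side is at most $f_u(T\mid X)$. So this closure is contained in $X^{(i)}\setminus X$, and

$$\mathbb E\,w(Y_i\setminus Y_{i-1})\le\mathbb E\,w(X^{(i)}\setminus X)=\sigma(A\cup\{o_i\})-\sigma(A).$$

Summing over $i$ and substituting into (8) proves the theorem. $\square$

### 4.2 Approximation Algorithm for Strictly Subadditive Functions

We use the following sufficient condition.

**Lemma 7.** *Let $\lambda\in(0,1]$, and let $f,h$ be threshold functions with $h$ submodular and $f-h$ monotone. Suppose that for all disjoint nonempty $T,W$,*

$$f(T)+f(W)-f(T\cup W)\ \ge\ \lambda\bigl(f(W)-h(W\mid T)\bigr). \tag{9}$$

*Then $f$ is $\lambda$-overlapping.*

*Proof.* Set $J(\emptyset,W)=0$, and $J(X,W)=f(W)-h(W\mid X)$ for $X\ne\emptyset$. Then (O1) holds.

The increment $\psi(X,W\cup T)-\psi(X,W)$ equals $f(T\mid W)$ if $X=\emptyset$, and $h(T\mid X\cup W)$ otherwise. It is nonnegative. It is also nonincreasing in $X$, because $f(T\mid W)\ge h(T\mid W)$ and $h$ is submodular. This gives (O2) and the first inequality in (O3).

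For $X=\emptyset$, the second inequality in (O3) is (9), or is trivial if $T$ or $W$ is empty. For $X\ne\emptyset$, we have

$$\varphi(X\cup T,W)-\varphi(X,W)=f(T\mid X)-\lambda\bigl(h(T\mid X)-h(T\mid X\cup W)\bigr)\ge h(T\mid X\cup W).$$

Here we used $f(T\mid X)\ge h(T\mid X)\ge h(T\mid X\cup W)$ and $\lambda\le1$. $\square$

**Theorem 8.** *Let $\gamma\in(0,1]$. If every threshold function in a directed network is submodular or has gap at least $\gamma$, then Greedy achieves ratio $\alpha(\gamma)$.*

*Proof.* For a function with gap at least $\gamma$, condition (9) holds with $h=0$ and $\lambda=\gamma$. Apply Theorem 5. $\square$

Consider, in particular, the model of [6], where every node uses $f(S)=a_{|S|}$ for one fixed sequence $0=a_0\le a_1\le\dots\le1$. Suppose that $a_{i+j}<a_i+a_j$ for all $i,j\ge1$. Then $a_1>0$. Since the sequence converges, $a_i+a_j-a_{i+j}\ge a_1/2$ for all but finitely many pairs $(i,j)$.

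The gap is therefore bounded away from zero over all degrees, and Greedy achieves a constant ratio on all graphs. One non-submodular example is the sequence $0,\ 0.5,\ 0.5,\ 0.8,\ 0.8,\dots$.

We can now say exactly which functions tolerate perturbation. A *$(g,\varepsilon)$-network* is a network in which each node has a submodular function or an $\varepsilon$-perturbation of $g$. Different nodes may be perturbed differently.

**Theorem 9.** *Fix a nonzero threshold function $g$, and let $\gamma=\gamma(g)$.*

1. *If $\gamma>0$ and $\varepsilon<\gamma/2$, Greedy achieves ratio $\alpha(\gamma-2\varepsilon)$ on all $(g,\varepsilon)$-networks.*
2. *If in addition $g$ is submodular, its ratio on these networks is $1-1/e-O_g(\varepsilon)$ as $\varepsilon\to0$.*
3. *If $\gamma\le0$, then for every $\varepsilon\in(0,1)$ there is $\tau>0$ such that approximation within $n^{-\tau}$ on $(g,\varepsilon)$-networks is NP-hard.*

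*Proof.* For disjoint nonempty $T,W$, write $I=g(T)+g(W)-g(T\cup W)\ge\gamma$. Every $\varepsilon$-perturbation $f$ of $g$ satisfies

$$f(T)+f(W)-f(T\cup W)\ge I-2\varepsilon.$$

Part 1 follows from Theorem 8.

For part 2, let $\mu$ be the smallest positive marginal $g(\{u\}\mid S)$. Assume $\varepsilon<\min(\mu,\gamma/2)$, and put $h=(1-\varepsilon/\mu)g$. Each marginal of $f$ is nonnegative and is at least the corresponding marginal of $g$ minus $\varepsilon$. Hence $f-h$ is monotone. Also $f(W)-h(W\mid T)\le I+\varepsilon/\mu$. So (9) holds with

$$\lambda=\frac{\gamma-2\varepsilon}{\gamma+\varepsilon/\mu}=1-O_g(\varepsilon),$$

and Theorem 5 applies.

For part 3, choose disjoint nonempty $X,W$ with $g(X\cup W)\ge g(X)+g(W)$. We may assume $g(X\cup W)>0$. Indeed, if it is zero, some element $u$ has $g(\{u\})=0$, and we can use the pair $\{u\},N\setminus\{u\}$.

Let $f(S)=g(S)$ for $S\supseteq X\cup W$, and $f(S)=(1-\varepsilon)g(S)$ otherwise. This is a monotone $\varepsilon$-perturbation with $f(X\cup W)>f(X)+f(W)$. Apply Theorem 1. $\square$

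### 4.3 Approximation Algorithm for Perturbed Independent Cascades

The independent cascade model with edge probabilities $p_{uv}$ is the threshold model with $g_v(S)=1-\prod_{u\in S}(1-p_{uv})$ [1]. Here we can find the tolerable perturbation exactly, apart from the endpoint, with a guarantee that does not depend on the degrees.

**Theorem 10.** *Let $p\in(0,1)$. Consider networks in which $p_{uv}\ge p$ for every edge and every node $v$ has an $\varepsilon$-perturbation of $g_v$.*

1. *If $\varepsilon<p/2$, Greedy achieves ratio $\alpha\bigl(\frac{1-\rho}{1+\rho}\bigr)=1-1/e-O(\rho)$, where $\rho=\sqrt{2\varepsilon/p}$.*
2. *If $p$ and $\varepsilon\in(p/2,1)$ are fixed, approximation within $n^{-\tau}$ is NP-hard for some $\tau>0$, even when all edge probabilities equal $p$.*

*Proof.* For part 1, fix a node and omit its index. Put

$$t=\varepsilon/p=\rho^2/2,\qquad K=1+\rho,\qquad \lambda=(1-\rho)/K,$$

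$$m(X)=\min\{1,Kg(X)\},\qquad J(X,W)=m(X)f(W).$$

Conditions (O1) and (O2), and the first inequality in (O3), follow from monotonicity. It remains to prove that for pairwise disjoint $X,W,T$,

$$(1-m(X))\,f(T\mid W)+\lambda\,m(T\mid X)\,f(W)\ \le\ f(T\mid X). \tag{10}$$

This is clear if $T=\emptyset$ or $m(X)=1$. Otherwise write $x=g(X)<1/K$, $y=g(W)$ and $s=g(T)\ge p$. Then $g(T\mid X)=s(1-x)$, so

$$\lambda\,m(T\mid X)\,f(W)\le(1-\rho)\,s(1-x)\,y. \tag{11}$$

Suppose first that $X=\emptyset$. If $W=\emptyset$, there is nothing to prove. Otherwise $y\ge p$, and

$$f(T)-f(T\mid W)\ge sy-\varepsilon(s+y)\ge(1-2t)\,sy\ge(1-\rho)\,sy.$$

Together with (11), this proves (10).

Now suppose $X\ne\emptyset$, so that $x\ge p$. Then

$$f(T\mid X)\ge s(1-x)-\varepsilon(s+x)\ge s\bigl(1-(1+\rho^2)x\bigr),$$

$$f(T\mid W)\le s(1-y)+\varepsilon y\le s(1-y+ty).$$

By (11), it suffices to check

$$(1-Kx)(1-y+ty)+(1-\rho)(1-x)\,y\ \le\ 1-(1+\rho^2)x$$

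on the rectangle $[0,1/K]\times[0,1]$. Both sides are affine in each variable, so we only need the corners.

- At $y=0$, the inequality follows from $\rho^2\le\rho$.
- At $(x,y)=(0,1)$, it follows from $t\le\rho$.
- At $(x,y)=(1/K,1)$, both sides equal $\rho(1-\rho)/K$.

Thus $f$ is $\lambda$-overlapping, and Theorem 5 gives part 1.

For part 2 we use the theorem of Schoenebeck and Tao [6, Section 6]. It concerns any fixed increasing sequence $(a_i)$ in $[0,1]$ with $a_0=0$, $a_2>2a_1$, and $a_i-a_{i-1}$ nonincreasing for $i\ge2$. It states that when every node uses $f(S)=a_{|S|}$, influence maximization is NP-hard to approximate within $n^{-\tau}$ for some $\tau>0$.

Take $a_1=(1-\varepsilon)p$ and $a_i=1-(1-p)^i$ for $i\ge2$. This is an $\varepsilon$-perturbation of the independent cascade function. Its increments are nonincreasing from $i=2$ on, and $a_2>2a_1$ is equivalent to $\varepsilon>p/2$. $\square$

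The argument for part 1 treats one node at a time. The parameters $\varepsilon$ and $p$ may therefore vary between nodes, with $\rho$ determined by the largest ratio $\varepsilon_v/p_v$.

## 5 Conclusion and Future Work

We proved a local-to-global inequality for the general threshold model that tolerates non-submodularity at every node of an arbitrary directed network. It shows that the threshold functions whose small perturbations remain tractable are exactly the strictly subadditive ones, in the sense of Theorem 9. It also locates the tolerance of the independent cascade model at $\varepsilon=p/2$.

We have not classified fixed non-submodular functions whose gap is exactly zero, such as the one with values $0,\frac12,\frac12,1$ on sets of sizes $0,1,2,3$. The endpoint $\varepsilon=p/2$ is likewise open. Our positive results also exclude adoption curves in which the second neighbor has more effect than the first, since these violate subadditivity.

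Two further questions concern efficiency. We do not know whether $\alpha(\lambda)$ is the best polynomial-time ratio when $\lambda<1$. Nor do we know whether the simulations in Algorithm 1 can be replaced by a nearly linear-time method.

## Supplementary Material

## A Missing Proof of Theorem 1

*Proof.* We reduce from Set Cover. By padding, we may assume that there are $m$ elements and at most $m$ sets, that $m$ is large, and that the budget satisfies $k\le m$. We may also assume that every element belongs to some set. Create a node without in-neighbors for each set. For each element, create a relay whose in-neighbors are the sets containing it.

Build a complete binary tree of the gates from Lemma 2, with depth $d=\lceil4\ln m/\eta\rceil$. Each leaf has all element nodes as in-neighbors and uses the function $|S|/m$. Choose $M=O(d)$ so that $2^de^{-\zeta M}\le1/2$. If all elements are active, the root is active with probability at least $1/2$.

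Suppose instead that some element is inactive and the tree contains no seed. The leaves are then independently active, each with probability at most $1-1/m$. If the two independent inputs of a gate are each active with probability at most $q<1$, its output is active with probability at most

$$q'=q^2+q(1-q)(1-\eta).$$

A direct calculation gives

$$\frac{q'}{1-q'}=\frac q{1-q}\Bigl(1-\frac{\eta}{1+\eta q}\Bigr)\le\Bigl(1-\frac\eta2\Bigr)\frac q{1-q}.$$

So the root is active with probability at most $m(1-\eta/2)^d\le1/m$.

Let $L=m^{O(1)}$ be the number of nodes in the tree. Take $m^2$ copies of it, all reading the same element nodes. Attach $B=mL$ private relays, called *followers*, to each root. The network has $n=m^{O(1)}$ nodes, and the seed budget is $k$.

If a cover of size $k$ exists, seeding it gives spread at least $m^2B/2$. Now consider any seed set that fails to activate all elements. Its spread has three contributions.

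- The nodes other than followers number at most $2m+m^2L\le2mB$.
- At most $m$ copies contain a seed in the tree or among its followers. They contribute at most $mB$ active followers.
- The remaining copies contribute at most $m^2B/m=mB$ active followers in expectation.

The spread is thus at most $4mB$.

A seed set that activates all elements yields a cover of size at most $k$: replace each seeded element by a set containing it. An algorithm with ratio greater than $8/m$ would therefore find a cover whenever one exists. Since $n=m^{O(1)}$, we have $n^{-\tau}>8/m$ for a suitable constant $\tau>0$. $\square$

## B Missing Proof of Theorem 3

*Proof.* We use the hidden-set method for value-query lower bounds; see, for example, [14]. Let $N$ consist of $\lceil2k/\gamma\rceil$ nodes without in-neighbors, and let $H\subseteq N$ be a uniformly random set of size $k$. Add $k^2$ nodes, each with in-neighborhood $N$ and with the threshold function given by

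$$f_H(S)=\gamma+(1-\gamma)\max\Bigl\{\gamma,\ \min\Bigl(1,\frac{\gamma|S|}{k}\Bigr),\ \frac{|S\cap H|}{k}\Bigr\}\qquad\text{for }S\ne\emptyset.$$

A maximum of nonnegative subadditive functions is subadditive, so $f_H$ has gap at least $\gamma$. Seeding $H$ gives spread at least $k^2$.

Let $f_0$ be defined in the same way without the last term of the maximum. Then $f_H(S)\ne f_0(S)$ only if $|S\cap H|>\gamma\max(k,|S|)$. For fixed $S$, the mean of $|S\cap H|$ is at most $\gamma|S|/2$. The Chernoff bound, which also holds for sampling without replacement [13], shows that this event has probability at most $e^{-\gamma k/6}$.

Fix the algorithm's random bits and run it on $f_0$. It makes polynomially many queries and returns a seed set $S$. With probability $1-o(1)$ over $H$, the functions $f_H$ and $f_0$ agree on all these queries and on $S\cap N$. In that event the algorithm returns the same set on $f_H$, and its spread is at most $k+2\gamma k^2$.

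Averaging over the random bits and $H$ shows that, for some fixed $H$, the expected ratio is at most $2\gamma+o(1)$. $\square$
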